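# Which norm of the neglected singular values controls the POD error? A sharp answer for sectorial linear systems with time derivative snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced models built by proper orthogonal decomposition (POD) are usually judged by the sum of the squares of the neglected singular values. We determine which norm of these values bounds the error of the Galerkin model uniformly in the dimension and the stiffness. The systems considered are $\dot y=Ay+b$ with constant coefficients, with $y(0)=0$ or $b=0$, and with the numerical range of $\omega I-A$ in a sector of half-angle $\varphi<\pi/2$. If the solution and its time derivative are sampled on the half-line with an exponential weight, the error on $[0,1]$ is at most $C(\varphi,\omega)$ times the $\ell^p$ norm of the neglected singular values, where $1/p=1/2+\varphi/\pi$. This bound is attained up to a constant in every reduced dimension, so for each $\varphi>0$ the sum of squares gives no uniform bound. In the same setting, the smallest admissible factor in front of the $\ell^2$ norm has order $(\log\|A\|)^{\varphi/\pi}$, and in front of the first neglected singular value it has order $(\log\|A\|)^{1/2+\varphi/\pi}$. We also derive upper bounds, with an additional sampling term, for finite sets of equidistant or graded snapshots.

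## 1. Introduction

Semidiscretized diffusion and transport problems lead to large, stiff systems of ODEs. POD replaces such a system by its Galerkin projection onto the first $l$ left singular vectors of a matrix of snapshots. The dimension $l$ of this reduced order model (ROM) is normally chosen by the energy criterion, which asks that $\sum_{j>l}\sigma_j^2$ be small. That sum measures how well the basis represents the snapshots. Whether it also controls the error of the reduced dynamics is a separate question.

Our starting point is the paper of Kostova, Oxberry, Chand and Arrighi [12] on POD with snapshots of the solution and of its time derivative. For a linear system their bound has the form
$$|e(t)|\le C(\sigma_{l+1}+\Delta^4\Phi)\,e^{\|A\|t},\tag{1.1}$$
where $\Delta$ is the snapshot spacing and $\Phi$ bounds a time derivative of the solution. In their linear test problem $\|A\|$ is of order $10^4$, yet no amplification of the size allowed by (1.1) is observed. They point out that neither their bounds nor earlier ones reflect the spectral properties of the reduced matrix. A logarithmic norm improves the exponential, but leaves a prefactor that can be as large as $\|A\|$ [18].

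The stiffness also enters the analysis of parabolic equations when POD is performed in the $L^2$ inner product. It appears as the norm of the reduced stiffness matrix [13], as the $H^1$ norm of the POD projection [4], or through the $H^1$ norms of the neglected modes [20]. With difference quotients among the snapshots, pointwise bounds by the neglected energy hold under a uniform boundedness assumption on the Ritz projection [9, 11]. For equations with a symmetric principal part one can instead compute a different basis in the $H^1$ inner product. This gives pointwise bounds [6, 7], and those of [6] cover semilinear equations and have arbitrary order in $\Delta$. In systems theory, the output error of balanced truncation is at most twice the sum of the neglected Hankel singular values [8]. The state error bounds of [19] for Gramian-based Galerkin projection contain weights that depend on the system.

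This paper has two main results. Both concern $\dot y=Ay+b$ with $y(0)=0$ or $b=0$, where the numerical range of $\omega I-A$ lies in a sector of half-angle $\varphi<\pi/2$.

The first result is the bound
$$\max_{0\le t\le1}|e(t)|\le C(\varphi,\omega)\Big(\sum_{j>l}\sigma_j^p\Big)^{1/p},\qquad \frac1p=\frac12+\frac\varphi\pi .\tag{1.2}$$
It holds for solution and derivative snapshots taken on the half-line with an exponential weight (Theorem 3.3). For finitely many snapshots a sampling term is added. For weighted snapshots confined to $[0,1]$ there is also a factor that depends on the sampling rule (Theorem 3.2 and Propositions 3.4 and 3.5).

The second result is that (1.2) is the worst-case size of the error. For every $l$ and every list of distinct positive numbers, some system in the class has neglected singular values arbitrarily close to that list and attains (1.2) up to a constant (Theorem 4.1). The energy criterion is therefore uniformly valid on the class exactly when $\varphi=0$. We also find the sharp powers of $\log\|A\|$ that are needed when the $\ell^p$ norm is replaced by the $\ell^2$ norm or by $\sigma_{l+1}$ (Propositions 3.6 and 4.2).

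The exponent has a geometric origin. The Ritz projection error is controlled by a Laurent coefficient of a rational function with poles at the points $-\sigma_j^2$, $j>l$. This function is bounded by one on a sector, and the exterior angle of that sector is $2\pi/p$.

Section 2 contains the notation and the matrix estimates, Section 3 the error bounds, and Section 4 the examples showing sharpness. Each result is stated at the end of its derivation.

## 2. Notation and background

We consider the real system
$$\dot y=Ay+b,\qquad y(0)=y^0\in\mathbb R^n,\tag{2.1}$$
with constant $A$ and $b$. Time is scaled so that the interval of interest is $[0,1]$. We write $|x|$ for the Euclidean norm, $\|A\|$ for the induced matrix norm, and $\|v\|_0$ for the norm in $L^2(0,1)$. The numerical range of $S$ is $W(S)=\{x^*Sx:x\in\mathbb C^n,\ |x|=1\}$, and $\Sigma_\varphi=\{z:|\arg z|\le\varphi\}\cup\{0\}$.

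**Assumption 1.** For some $\omega\ge0$ and $0\le\varphi<\pi/2$, the matrix $L=\omega I-A$ satisfies $W(L)\subset\Sigma_\varphi$.

**Assumption 2.** Either $y^0=0$ or $b=0$.

Assumption 2 can always be arranged by reducing the equation for $y-y^0$, that is, by centering at the initial state. Assumption 1 has the following standard consequences [10]:
$$|v^TLx|\le(1+\tan\varphi)(v^TLv)^{1/2}(x^TLx)^{1/2},\qquad \|e^{zA}\|\le e^{\omega\operatorname{Re}z}\quad(z\in\Sigma_{\pi/2-\varphi}).\tag{2.2}$$
Throughout, $p\in(1,2]$ is the exponent in (1.2). The positive constants $C$ and $c$ depend only on $\varphi$ and $\omega$ unless we say otherwise.

### 2.1. Snapshots and the reduced model

The snapshot times and their weights are described by a positive measure $\mu$ on $[0,\infty)$, and $\|\cdot\|_\mu$ is the norm in $L^2(\mu)$. The correlation matrix is
$$K=\int(yy^T+\dot y\dot y^T)\,d\mu .\tag{2.3}$$
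Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be its eigenvalues, $U$ its range and $N$ its rank. If $\mu$ is a finite sum of point masses, the $\sigma_j$ are the singular values of the weighted matrix of solution and derivative snapshots.

For $1\le l\le N$, let $V\subset U$ be the span of the first $l$ eigenvectors and $P$ the orthogonal projection onto $V$. The ROM and its error are
$$\dot y_P=P(Ay_P+b),\qquad y_P(0)=Py^0,\qquad e=y-y_P .$$
We measure the error and the neglected singular values by
$$|||e|||^2=\max_{0\le t\le1}|e(t)|^2+\int_0^1e^TLe\,dt,\qquad \tau_q=\Big(\sum_{j>l}\sigma_j^q\Big)^{1/q},\qquad\tau_\infty=\sigma_{l+1}.$$

### 2.2. An inequality for sectorial Lyapunov equations

Let $S$ be a real matrix with $W(S)\subset\Sigma_\varphi\setminus\{0\}$. Let $X$ be real, symmetric and positive semidefinite, with eigenvalues $\varsigma_j^2$, $\varsigma_j\ge0$, and put $\tau=(\sum_j\varsigma_j^p)^{1/p}$. Suppose that
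$$SX+XS^T=BB^T .$$
We want to bound $g=\operatorname{tr}(B^TS^{-1}B)$. If $X=0$ then $B=0$, so assume $\tau>0$. Define
$$D(\zeta)=\det\big(I-B^T(X+\zeta)^{-1}S^{-1}B\big)=\frac{\det(X+\zeta-S^{-1}BB^T)}{\det(X+\zeta)} .\tag{2.4}$$
This rational function has poles only at the points $-\varsigma_j^2$, with at most the corresponding multiplicities. At infinity, $D(\zeta)=1-g/\zeta+O(\zeta^{-2})$.

For a complex vector $x$ let $u=(X+\zeta)^{-1}S^{-1}Bx$. Multiply $S(X+\zeta)u=Bx$ by $u^*$ and take real parts. Since $2\operatorname{Re}u^*SXu=|B^Tu|^2$, this gives
$$|x|^2-|x-B^Tu|^2=2\operatorname{Re}(\zeta\,u^*Su).\tag{2.5}$$
The right side is nonnegative for nonzero $\zeta\in\Sigma_{\pi/2-\varphi}$. For such $\zeta$ the first matrix in (2.4) is a contraction, so $|D(\zeta)|\le1$. In particular, $D$ has no pole at $0$.

The map $z\mapsto-z^{2/p}$ sends the open right half-plane conformally onto the complement of $\Sigma_{\pi/2-\varphi}$, because $\pi/p=\pi/2+\varphi$. Hence
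$$D(-z^{2/p})\prod_{\varsigma_j>0}\frac{z-\varsigma_j^p}{z+\varsigma_j^p}$$
is holomorphic in the half-plane and continuous up to the boundary, including infinity. Its modulus is at most one on the boundary, and therefore everywhere.

Let $\zeta=-z^{2/p}$ with $|\zeta|\ge4\tau^2$. Then $|z|\ge2\tau^p$, so the numbers $x_j=\varsigma_j^p/|z|$ have sum at most $1/2$. By convexity of its logarithm, $(1+x)/(1-x)\le3^{2x}$ on $[0,1/2]$. Thus
$$|D(\zeta)|\le\prod_j\frac{1+x_j}{1-x_j}\le3 .$$
We conclude that $|D|\le3$ on the whole region $|\zeta|\ge4\tau^2$. By Cauchy's estimates the coefficient of $\zeta^{-j}$ has modulus at most $3(4\tau^2)^j$. Therefore $g\le12\tau^2$, and
$$|D(\zeta)-1+g/\zeta|\le96\,\tau^4/|\zeta|^2\qquad(|\zeta|\ge8\tau^2).\tag{2.6}$$

If we only have $BB^T\le SX+XS^T$, we append columns to $B$ until equality holds. This cannot decrease $g$, since $v^TS^{-1}v\ge0$ for all real $v$. We have proved the following.

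**Proposition 2.1.** *Let $S$ be real with $W(S)\subset\Sigma_\varphi\setminus\{0\}$, and let $X\ge0$ have eigenvalues $\varsigma_j^2$. If $BB^T\le SX+XS^T$, then*
$$\operatorname{tr}(B^TS^{-1}B)\le12\Big(\sum_j\varsigma_j^p\Big)^{2/p}.$$

The conformal mapping step is a rational version of the classical proof of Markov's inequality at a corner [21].

### 2.3. Ritz projection estimates

Let $M$ be real with $W(M)\subset\Sigma_\varphi\setminus\{0\}$. The Ritz projection $R$ is defined by $Rv\in V$ and $M(v-Rv)\perp V$. Let $\hat K\ge0$ leave $V$ and $U$ invariant, and let $\hat\tau$ be the $\ell^p$ norm of the square roots of its eigenvalues on $U\ominus V$. Suppose that $v\in L^2(0,1;U)$ satisfies, for some $\gamma>0$,
$$\|x^TMv\|_0^2\le2\gamma\,x^TM\hat Kx\qquad\text{for all }x\in U.\tag{2.7}$$

Both (2.7) and $Rv$ depend only on the compression of $M$ to $U$. We write that compression in blocks with respect to $V\oplus(U\ominus V)$, the case $U=V$ being trivial. Put
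$$S=M_{22}-M_{21}M_{11}^{-1}M_{12},\qquad F=\begin{pmatrix}-M_{21}M_{11}^{-1}&I\end{pmatrix},\qquad G=\begin{pmatrix}-M_{11}^{-1}M_{12}\\ I\end{pmatrix}.$$
Then $FM=(0\ \ S)$ and $G^TMG=S$, so $W(S)\subset\Sigma_\varphi\setminus\{0\}$. Also $v-Rv=Gv_2$, where $v_2$ is the second block of $v$.

Take $x=F^T\xi$ in (2.7). Since $\hat K$ is block diagonal, we obtain
$$BB^T:=\int_0^1(Sv_2)(Sv_2)^Tdt\le\gamma\,(S\hat K_{22}+\hat K_{22}S^T).$$
The same inheritance of a Lyapunov relation by a Schur complement is used for balanced systems in [14]. Finally,
$$\operatorname{tr}(B^TS^{-1}B)=\int_0^1v_2^TSv_2\,dt=\int_0^1(v-Rv)^TM(v-Rv)\,dt .$$
Proposition 2.1 with $X=\gamma\hat K_{22}$ now gives an estimate that requires no bound on $\|R\|$.

**Proposition 2.2.** *Under condition (2.7),*
$$\int_0^1(v-Rv)^TM(v-Rv)\,dt\le12\gamma\hat\tau^2 .$$

## 3. Error bounds for the ROM with time derivative snapshots

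### 3.1. An upper bound for a general set of snapshots

**Stability of the Galerkin approximation.** Let $A_V=PA|_V$. For $\rho\in H^1(0,1;\mathbb R^n)$ let $\theta=\mathcal G\rho$ solve
$$\dot\theta=A_V\theta+P(\dot\rho-A\rho),\qquad\theta(0)=P\rho(0).$$
The map $\mathcal G$ is linear, it fixes every function with values in $V$, and $\mathcal Gy=y_P$. For $s\ge1$ put
$$[\rho]_s^2=s\|\rho\|_0^2+s^{-1}\|\dot\rho\|_0^2+\int_0^1\rho^TL\rho\,dt .$$
Since $\max|\rho|^2\le\|\rho\|_0^2+2\|\rho\|_0\|\dot\rho\|_0$, we have $|||\rho|||\le C[\rho]_s$.

Split $\theta=\theta_1+\theta_2$, where $\theta_2$ has the forcing $-PA\rho$ and zero initial value. Then
$$\tfrac12\tfrac d{dt}|\theta_2|^2+\theta_2^TL\theta_2=\omega|\theta_2|^2-\omega\theta_2^T\rho+\theta_2^TL\rho .$$
By (2.2), Young's inequality and Gronwall's lemma, $|||\theta_2|||\le C[\rho]_s$.

The other part is
$$\theta_1(t)=P\rho(t)+\int_0^tA_Ve^{(t-r)A_V}P\rho(r)\,dr .$$
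Extend $\rho$ by zero for $t>1$. Under the Laplace transform this formula becomes multiplication by $\zeta(\zeta-A_V)^{-1}P$. On the line $\operatorname{Re}\zeta=\omega+1$, the distance from $\zeta$ to $W(A_V)\subset\omega-\Sigma_\varphi$ is at least $|\zeta-\omega|\cos\varphi$. The multiplier therefore has norm at most $(1+\omega)/\cos\varphi$, and Plancherel's theorem gives $\|\theta_1\|_0\le C\|\rho\|_0$. Testing $\dot\theta_1=A_V\theta_1+P\dot\rho$ with $\theta_1$ yields, for $t\le1$,
$$\tfrac12|\theta_1(t)|^2+\int_0^t\theta_1^TL\theta_1\le\tfrac12|\rho(0)|^2+\omega\|\theta_1\|_0^2+\|\theta_1\|_0\|\dot\rho\|_0\le C[\rho]_s^2 .$$
Together these estimates prove the next statement.

**Proposition 3.1.** *Under Assumption 1, $|||\rho-\mathcal G\rho|||\le C[\rho]_s$ for all $\rho\in H^1(0,1;\mathbb R^n)$ and all $s\ge1$.*

**The sampling rule.** We require that a function can be reconstructed and differentiated stably from its samples.

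**Assumption 3.** The measure $\mu$ has mass at most $2$, and $y,\dot y,\ddot y\in L^2(\mu)$. There are constants $\alpha,\beta\ge1$ and linear maps $u\mapsto\mathcal Iu\in H^1(0,1)$ and $u\mapsto\mathcal Du\in L^2(\mu)$, defined for smooth scalar $u$ with $u,\dot u\in L^2(\mu)$, such that
$$\mathcal I1=1,\qquad\|\mathcal Iu\|_0\le\beta\|u\|_\mu,\qquad u(0)^2+2\int u\,\mathcal Du\,d\mu\le\alpha\|u\|_\mu^2 .\tag{3.1}$$

The maps $\mathcal I$ and $\mathcal D$ act on vector functions componentwise and are used only in the analysis. The sampling error is
$$\eta=\|y-\mathcal Iy\|_{H^1(0,1)}+\|\dot y-\mathcal I\dot y\|_0+\|\dot y-\mathcal Dy\|_\mu+\|\ddot y-\mathcal D\dot y\|_\mu .\tag{3.2}$$
In the rest of this subsection $C$ may also depend on $\beta$. We set
$$\hat K=K+\eta^2I,\qquad|x|_{\hat K}^2=x^T\hat Kx .$$
The quantity $\hat\tau$ of Section 2.3 then satisfies $\hat\tau\le\tau_p+N^{1/p}\eta$.

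**A Lyapunov inequality.** Fix $x\in\mathbb R^n$ and let $u=x^Ty$. From $Ay=\dot y-b$ and $A\dot y=\ddot y$ we get
$$2x^TAKx=2\int(u\dot u+\dot u\ddot u)\,d\mu-2(x^Tb)\int u\,d\mu .$$
Apply the last inequality of (3.1) to $u$ and to $\dot u$, and use Young's inequality on the differentiation errors. The first term is then at most
$$(\alpha+1)\,x^TKx+\eta^2|x|^2-\dot u(0)^2 .$$
The second term is at most $\frac12(x^Tb)^2+4\|u\|_\mu^2$. By Assumption 2, $(x^Tb)^2\le\dot u(0)^2$. Hence, with $s_0=\alpha+5$,
$$2x^TAKx\le s_0|x|_{\hat K}^2-\tfrac12(x^Tb)^2 .$$
Since $x^TLx\ge0$, it follows that
$$2x^T(sI+L)\hat Kx\ge s|x|_{\hat K}^2+\tfrac12(x^Tb)^2\qquad(s\ge s_0).\tag{3.3}$$
The favorable sign of the last term comes from the derivative snapshots.

**Decomposition in time frequency.** Let $w=\mathcal Iy$. If $x\perp U$, then $\|x^Ty\|_\mu=0$ and so $x^Tw=0$. Thus $w$ takes values in $U$. Also $Aw+b=\mathcal I\dot y$, so that $A(y-w)=\dot y-\mathcal I\dot y$. From (3.1) and (3.2) we obtain
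$$[y-w]_1\le C\eta,\qquad\|x^Tw\|_0+\|x^T\dot w\|_0+\|x^T(Aw+b)\|_0\le C|x|_{\hat K}.\tag{3.4}$$

Put $s_j=2^js_0$. Let $\Pi_0$ be the orthogonal projection in $L^2(0,1)$ onto the functions $\cos\nu\pi t$ with integer $\nu\ge0$ and $\nu\pi\le s_0$. For $j\ge1$ let $\Pi_j$ project onto those with $s_{j-1}<\nu\pi\le s_j$. With $w_j=\Pi_jw$, the series $\sum_jw_j$ converges to $w$ in $H^1(0,1)$. Moreover, $s_j\|x^Tw_j\|_0\le2\|x^T\dot w\|_0$ for $j\ge1$.

Let $M_j=s_jI+L$. We have
$$M_jw_j=(s_j+\omega)w_j-\Pi_j(Aw+b)+\Pi_jb,$$
and $\Pi_jb=0$ for $j\ge1$. Therefore (3.4) implies
$$\|x^TM_0w_0\|_0\le Cs_0|x|_{\hat K}+|x^Tb|,\qquad\|x^TM_jw_j\|_0\le C|x|_{\hat K}\quad(j\ge1).$$
By (3.3), the pair $(M_j,w_j)$ satisfies (2.7), with $\gamma_0=Cs_0$ and with $\gamma_j=C/s_j$ for $j\ge1$.

Let $R_j$ be the Ritz projection for $M_j$, and let $\rho_j=w_j-R_jw_j$. This function contains only frequencies up to $s_j$, so $\|\dot\rho_j\|_0\le s_j\|\rho_j\|_0$. Proposition 2.2 gives
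$$[\rho_j]_{s_j}^2\le2\int_0^1\rho_j^TM_j\rho_j\,dt\le24\gamma_j\hat\tau^2 .$$
The map $I-\mathcal G$ is continuous on $H^1$ and annihilates each $R_jw_j$. Hence
$$e=(I-\mathcal G)(y-w)+\sum_{j\ge0}(I-\mathcal G)\rho_j .$$
We apply Proposition 3.1 with $s=1$ to the first term and with $s=s_j$ to $\rho_j$. Since $\sum_j\gamma_j^{1/2}\le C\alpha^{1/2}$, we arrive at the general bound.

**Theorem 3.2.** *Under Assumptions 1–3, for $1\le l\le N$,*
$$|||e|||\le C\sqrt\alpha\,\big(\tau_p+N^{1/p}\eta\big),\qquad\frac1p=\frac12+\frac\varphi\pi,$$
*where $C$ depends only on $\varphi$, $\omega$ and $\beta$.*

### 3.2. Error bounds for three choices of snapshots

#### 3.2.1. Exponentially weighted snapshots on the half-line

Let $\alpha=2\omega+1$ and $d\mu=e^{-\alpha t}dt$. By (2.2), $y,\dot y,\ddot y\in L^2(\mu)$. Take $\mathcal Iu=u|_{[0,1]}$ and $\mathcal Du=\dot u$. Integration by parts gives (3.1), with $\beta=e^{\alpha/2}$, and clearly $\eta=0$. Only the singular values remain in the bound.

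**Theorem 3.3.** *Let Assumptions 1 and 2 hold, and let $d\mu=e^{-(2\omega+1)t}dt$ on $[0,\infty)$. Then*
$$|||e|||\le C(\varphi,\omega)\Big(\sum_{j>l}\sigma_j^p\Big)^{1/p}.$$

#### 3.2.2. Equidistant unweighted snapshots

Let $\Delta=1/m$, $t_i=i\Delta$, and
$$Z=[\,y(t_0),\dots,y(t_m),\dot y(t_0),\dots,\dot y(t_m)\,].$$
This is the snapshot matrix of Method 2 in [12]. Give each $t_i$ the mass $\Delta$, so that $K=\Delta ZZ^T$ and $N\le2m+2$.

Fix $1\le k\le m$. On $[t_i,t_{i+1}]$ let $\mathcal Iu$ be the polynomial that interpolates $u$ at $k+1$ consecutive nodes including $t_i$ and $t_{i+1}$. Let $\mathcal Du(t_i)$ be a one-sided derivative of $\mathcal Iu$. Then
$$\|\mathcal Iu\|_0\le C_k\|u\|_\mu,\qquad\|\mathcal Du\|_\mu\le C_km\|u\|_\mu,\qquad u(0)^2\le m\|u\|_\mu^2 .$$
Thus (3.1) holds with $\beta=C_k$ and $\alpha=C_km$. The Lagrange remainder estimates give
$$\eta\le C_k\Delta^k\Phi_k,\qquad\Phi_k=\max_{[0,1]}\big(|y^{(k+1)}|+|y^{(k+2)}|\big).$$
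The singular values of $Z$ are $\sigma_j^Z=\sqrt m\,\sigma_j$, and this normalization absorbs the factor $\sqrt\alpha$.

**Proposition 3.4.** *Under Assumptions 1 and 2, for $1\le k\le m$, the ROM built from $Z$ satisfies*
$$|||e|||\le C(\varphi,\omega,k)\Big[\Big(\sum_{j>l}(\sigma_j^Z)^p\Big)^{1/p}+\Delta^{k-1-\varphi/\pi}\Phi_k\Big].$$

#### 3.2.3. Graded snapshots

For data with an initial layer $\Phi_k$ is large, and the snapshot times should be graded. Put
$$\kappa=2+\|A\|,\qquad J=\lceil\log_2\kappa\rceil,\qquad Y=|y^0|+|\dot y(0)| .$$
Divide $[0,1]$ into the panels $[0,2^{-J}]$ and $[2^{-j},2^{1-j}]$, $1\le j\le J$. Let $\bar\mu$ be the composite Gauss–Lobatto rule with $k+1$ nodes on each panel. Let $\mathcal I$ be piecewise interpolation at these nodes. Let $\bar{\mathcal D}u$ be the derivative of the interpolant, where at a shared node the two one-sided values are averaged with the two quadrature weights.

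We use three standard properties of this rule [3]. It is exact in degree $2k-1$, it does not underestimate the square integral of a polynomial of degree $k$, and its end weights on a panel of length $h$ equal $h/(k(k+1))$. They give
$$\|\mathcal Iu\|_0\le\|u\|_{\bar\mu},\qquad u(0)^2+2\int u\,\bar{\mathcal D}u\,d\bar\mu=u(1)^2\le2k(k+1)\|u\|_{\bar\mu}^2 .$$

Each panel has a Bernstein ellipse, with parameter depending only on $\varphi$, on which $|y|+|\dot y|\le CY$. For the first panel this follows from $2^{-J}\|A\|\le1$. For the others it follows from (2.2), since a sufficiently thin ellipse lies in $\Sigma_{\pi/2-\varphi}$. On a panel of length $h$, the interpolation errors of $y$ and $\dot y$ are therefore at most $Ce^{-ck}Y$, and their derivatives are at most $Ch^{-1}e^{-ck}Y$. Hence $\eta\le C\kappa e^{-ck}Y$, while $\sqrt\alpha\le2k$ and $N\le CkJ$.

The factor $k$ can be removed by sampling beyond $t=1$. Extend $\bar\mu$ and $\bar{\mathcal D}$ to $[0,k]$ using panels of unit length. With $\alpha=2\omega+1$ and $v=e^{-\alpha t/2}u$, define
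$$d\mu=e^{-\alpha t}d\bar\mu,\qquad\mathcal Du=\frac\alpha2u+e^{\alpha t/2}\Big(\bar{\mathcal D}v-\frac{v(k)}{2\bar\mu(\{k\})}\mathbf 1_{\{k\}}\Big).\tag{3.5}$$
The mass of $\mu$ is at most $\sum_{i\ge0}e^{-i}<2$. Exactness gives $u(0)^2+2\int u\,\mathcal Du\,d\mu=\alpha\|u\|_\mu^2$, and we may take $\beta=e^{\alpha/2}$. Moreover,
$$\|\dot u-\mathcal Du\|_\mu\le\|\dot v-\bar{\mathcal D}v\|_{\bar\mu}+Ck|v(k)| .$$
For $u=y$ and $u=\dot y$, (2.2) shows that $|v|\le CY$ on the ellipses of the new panels and that $|v(k)|\le Cke^{-k/2}Y$. So again $\eta\le C\kappa e^{-ck}Y$, now with $N\le Ck(J+k)$. Absorbing the powers of $k$ into the exponential, we obtain the following.

**Proposition 3.5.** *Let Assumptions 1 and 2 hold and let $k\ge1$. The $k(J+1)+1$ graded snapshot times in $[0,1]$, with Gauss–Lobatto weights, give*
$$|||e|||\le C\big(k\,\tau_p+\kappa^2e^{-ck}Y\big).$$
*The $k(J+k)+1$ snapshot times in $[0,k]$, with the weights (3.5), give*
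$$|||e|||\le C\big(\tau_p+\kappa^2e^{-ck}Y\big).$$

### 3.3. Bounds by the neglected energy and by the first neglected singular value

To pass from $\tau_p$ to smaller norms we use the known ADI argument for the decay of singular values [1, 2, 17]. For $X\ge0$ let $d(E)=\operatorname{rank}(X-EXE^T)$. Then $d(E_1E_2)\le d(E_1)+d(E_2)$. If $\|E\|\le1/2$ and $d(E)\le\nu$, Weyl's inequalities give
$$\lambda_{j+\nu}(X)\le\tfrac14\lambda_j(X)\qquad\text{for all }j,\tag{3.6}$$
where the eigenvalues are in decreasing order. To bound $\|E\|$ we use the inequality $\|f(M)\|\le(1+\sqrt2)\max_{W(M)}|f|$, valid for $f$ holomorphic near $W(M)$ [5].

In the setting of Theorem 3.3 take $X=K$ and $M=L+\frac12I$. With $\bar y=\int y\,d\mu$, integration by parts gives
$$MK+KM^T=y^0(y^0)^T+\dot y(0)\dot y(0)^T+b\bar y^T+\bar yb^T .$$
For $a>0$ and $E_a=(M-a)(M+a)^{-1}$,
$$K-E_aKE_a^T=2a(M+a)^{-1}(MK+KM^T)(M+a)^{-T},$$
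so $d(E_a)\le4$. Every $z\in W(M)$ lies in $\Sigma_\varphi$ and satisfies $\frac12\le|z|\le\omega+\kappa$. The ratio $|z-a|/|z+a|$ is always at most $1$, and it is at most $1-c$ when $a\le|z|\le2a$. Take the product of the $E_a$ over the powers of two in $[\frac12,\omega+\kappa]$, and raise it to a sufficiently large fixed power. This gives (3.6) with $\nu\le C\log\kappa$.

In the setting of Proposition 3.4 take $M=L+I$, $H=e^{-\Delta M}$ and
$$X=\sum_ie^{-2(\omega+1)t_i}\big(y(t_i)y(t_i)^T+\dot y(t_i)\dot y(t_i)^T\big).$$
The eigenvalues of $X$ agree with those of $ZZ^T$ up to a factor $e^{2(\omega+1)}$. We have $\dot y(t_{i+1})=e^{\Delta A}\dot y(t_i)$ and $y(t_{i+1})=e^{\Delta A}y(t_i)+b_\Delta$ for a fixed vector $b_\Delta$. Hence $X-HXH^T$ telescopes to four end terms of rank one and a term $b_\Delta h^T+hb_\Delta^T$, and $d(H)\le6$. For $0\le a<1$ and $E_a=(H-a)(I-aH)^{-1}$,
$$X-E_aXE_a^T=(1-a^2)(I-aH)^{-1}(X-HXH^T)(I-aH)^{-T},$$
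so $d(E_a)\le6$. We use $a=0$ and $a=e^{-2^j\Delta}$ with $1\le2^j\le m$. At $z\in W(M)$, the Schwarz–Pick lemma bounds the scalar factor for $a=e^{-2^j\Delta}$ by $|z-2^j|/|z+2^j|$. The factor for $a=0$ is at most $1$, and at most $e^{-\cos\varphi}$ when $|z|\ge m$. As before we obtain (3.6), now with $\nu\le C\log(m+1)$.

By (3.6), the $\ell^p$ norm of a tail of $(\lambda_j(X)^{1/2})$ is at most twice that of its first $\nu$ terms. Hölder's inequality finishes the argument.

**Proposition 3.6.** *In the setting of Theorem 3.3, with $\kappa=2+\|A\|$ and $p\le q\le\infty$,*
$$|||e|||\le C(\log\kappa)^{1/p-1/q}\,\tau_q .\tag{3.7}$$
*The exponent is $\varphi/\pi$ for $q=2$ and $1/2+\varphi/\pi$ for $q=\infty$. In the setting of Proposition 3.4,*
$$|||e|||\le C(\varphi,\omega,k)\Big[\big(\log(m+1)\big)^{1/2+\varphi/\pi}\sigma_{l+1}^Z+\Delta^{k-1-\varphi/\pi}\Phi_k\Big].\tag{3.8}$$

### 3.4. Remarks on the bounds

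(a) The bound (3.8) has the same two kinds of terms as (1.1) and concerns the same method. For the systems considered here, with equidistant snapshots, the factor $e^{\|A\|t}$ is replaced by a power of $\log(m+1)$. The derivatives of the solution in $\Phi_k$ may still be large for rough data.

(b) Consider a Galerkin discretization of a convection–diffusion–reaction equation with bounded coefficients and a symmetric, uniformly elliptic principal part. In an $L^2$-orthonormal basis it satisfies
$$|\operatorname{Im}x^*Ax|\le C_0|x|\big(\omega_0|x|^2-\operatorname{Re}x^*Ax\big)^{1/2}$$
with mesh-independent $C_0$ and $\omega_0\ge0$. Assumption 1 then holds for every $\varphi>0$, with $\omega=\omega_0+C_0^2/(4\tan^2\varphi)$. So every $p\in(1,2)$ is admissible, with a mesh-independent constant.

(c) The norm $|||e|||$ contains the energy norm of the error. For the problems in (b), singular values computed in $L^2$ therefore control the mean square $H^1$ error, and no inverse inequality is needed.

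## 4. Examples

In this section $\omega=0$.

### 4.1. Example A: systems that attain the bound

**A sectorial matrix with a prescribed Gramian.** Fix distinct positive numbers $\varsigma_1,\dots,\varsigma_r$, and put
$$\vartheta=\varphi/\pi,\qquad\lambda_j=\varsigma_j^p,\qquad\Lambda=\sum_j\lambda_j,\qquad\tau=\Lambda^{1/p}.$$
Define
$$S_{ij}=\frac{(\lambda_i/\lambda_j)^\vartheta}{\lambda_i+\lambda_j},\qquad v_j=\lambda_j^\vartheta,\qquad X=\operatorname{diag}(\varsigma_j^2).$$
The matrix $S$ is diagonally similar to the Cauchy matrix $Q_{ij}=1/(\lambda_i+\lambda_j)$, which is familiar from balanced canonical forms [16]. Since $\varsigma_j^2=\lambda_j^{1+2\vartheta}$, we have $SX+XS^T=vv^T$.

Euler's integral gives
$$\int_{\mathbb R}\frac{e^{(\vartheta+i\xi)t}}{2\cosh(t/2)}\,dt=\frac\pi{\cos(\varphi+i\pi\xi)} .$$
Inverting this Fourier transform at $t=\log(\lambda_i/\lambda_j)$, we find
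$$x^*Sx=\frac12\int_{\mathbb R}\frac{\big|\sum_jx_j\lambda_j^{-1/2+i\xi}\big|^2}{\cos\varphi\cosh\pi\xi-i\sin\varphi\sinh\pi\xi}\,d\xi .$$
The denominator lies in $\Sigma_\varphi\setminus\{0\}$, and the numerator does not vanish identically when $x\ne0$. Hence $W(S)\subset\Sigma_\varphi\setminus\{0\}$.

Next we bound $g=v^TS^{-1}v$ from below. Define $h_j$ by
$$\mathcal B(z)=\prod_j\frac{z-\lambda_j}{z+\lambda_j}=1-\sum_j\frac{h_j}{z+\lambda_j} .$$
Expansion at infinity gives $\sum_jh_j=2\Lambda$, and $\mathcal B(\lambda_i)=0$ gives $Qh=(1,\dots,1)^T$. Therefore $g=\sum_jh_j\lambda_j^{2\vartheta}$. For $\varphi=0$ this equals $2\tau^2$. For $\varphi>0$, the formula $\lambda^{2\vartheta}=\frac{\sin2\varphi}\pi\int_0^\infty z^{2\vartheta-1}\frac{\lambda}{z+\lambda}\,dz$ yields
$$g=\frac{\sin2\varphi}\pi\int_0^\infty z^{2\vartheta-1}\big[2\Lambda-z(1-\mathcal B(z))\big]\,dz .$$
The bracket is at least $2(\Lambda-z)$, because $|\mathcal B(z)|\le1$. For $z\ge\Lambda$ all factors of $\mathcal B$ lie in $[0,1]$, so $1-\mathcal B(z)\le\sum_j2\lambda_j/(z+\lambda_j)\le2\Lambda/z$, and the bracket is nonnegative. Integration over $[0,\Lambda]$ gives
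$$g\ge\frac{\sin2\varphi}{\varphi(1+2\vartheta)}\,\tau^2 .$$
Together with Proposition 2.1, this shows in all cases that
$$c\tau^2\le g\le12\tau^2 .\tag{4.1}$$

**The system.** Let $a=\Gamma\tau$, where $\Gamma\ge3$ will depend only on $\varphi$. For small $\varepsilon>0$ take
$$A=-\begin{pmatrix}0&0\\0&\varepsilon^{-2}S\end{pmatrix},\qquad b=\begin{pmatrix}a\\ \varepsilon^{-1}v\end{pmatrix},\qquad y^0=0 .$$
Assumptions 1 and 2 hold, and
$$y(t)=\big(at,\ \varepsilon S^{-1}(I-e^{-tS/\varepsilon^2})v\big).$$

Let $\mu$ be either $e^{-t}dt$ on $[0,\infty)$ or Lebesgue measure on $[0,1]$. Put $\mu_1=1+\int t\,d\mu$ and $\mu_2=\int(1+t^2)\,d\mu$, so that $(\mu_1,\mu_2)$ equals $(2,3)$ or $(3/2,4/3)$. With $\sigma^2=\mu_2a^2$, substitution in (2.3) gives
$$K_{11}=\sigma^2,\qquad K_{21}=\varepsilon a\mu_1S^{-1}v+O(\varepsilon^3),\qquad K_{22}=X+O(\varepsilon^2).\tag{4.2}$$
Here we used $X=\int_0^\infty e^{-tS}vv^Te^{-tS^T}dt$.

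Take $l=1$. Since $\sigma^2\ge8\tau^2$, the neglected singular values tend to the $\varsigma_j$ as $\varepsilon\to0$. The retained unit vector is
$$\big(1+O(\varepsilon^2),\ \varepsilon x+O(\varepsilon^3)\big),\qquad x=a\mu_1(\sigma^2-X)^{-1}S^{-1}v .$$
Its component in the stiff block is small, but it changes the reduced equation at leading order. Up to $O(\varepsilon^2)$ in the coefficients, that equation is
$$\dot z=a+x^Tv-(x^TSx)\,z,\qquad z(0)=0 .$$

Let $D$ be the function (2.4) with $B=v$, and write $D(-\sigma^2)=1+\chi$. Formulas (2.4) and (2.5) at $\zeta=-\sigma^2$ give
$$x^Tv=a\mu_1\chi,\qquad x^TSx=\frac{\mu_1^2}{2\mu_2}(2\chi+\chi^2).$$
By (2.6) and (4.1), $c\Gamma^{-2}\le\chi\le C\Gamma^{-2}$ once $\Gamma$ is large. Solving the scalar equation, we find
$$z(1)-a=a\Big[\Big(\mu_1-\frac{\mu_1^2}{2\mu_2}\Big)\chi+O(\chi^2)\Big],$$
with an absolute constant in the remainder. The coefficient of $\chi$ is $4/3$ or $21/32$. We now fix $\Gamma=\Gamma(\varphi)$ sufficiently large. The first component of the error then shows that $|e(1)|\ge c\tau$ for all small $\varepsilon$.

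**Larger reduced dimensions.** Suppose an example is given for some $l$, with $\sigma_l>\sigma_{l+1}$. Append the equation
$$\dot y_{n+1}=-\delta^{-2}y_{n+1}+\delta^{-1}a',\qquad y_{n+1}(0)=0,$$
where $a'^2/2>\sigma_1^2$. The new correlation matrix is $\operatorname{diag}(K,a'^2/2)+O(\delta)$. Its leading eigenspace of dimension $l+1$ is within $O(\delta)$ of $V\oplus\mathbb R$.

Choose an orthonormal basis of this space whose first $l$ vectors have last coordinate zero and converge to a basis of $V$. The last diagonal entry of the reduced matrix is $-\delta^{-2}(1+O(\delta))$. The other entries of the last row and column are $O(\delta)$, and the last forcing component is $O(\delta^{-1})$. Hence the last reduced coordinate is $O(\delta)$, and the others converge to the previous ROM solution as $\delta\to0$. The error and the neglected singular values change arbitrarily little. Induction on $l$ proves the following.

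**Theorem 4.1.** *For each $0\le\varphi<\pi/2$ there is $c>0$ with the following property. Let $\mu$ be $e^{-t}dt$ on $[0,\infty)$ or Lebesgue measure on $[0,1]$. Let $l\ge1$ and $\varsigma_1>\dots>\varsigma_r>0$. Then there are systems of dimension $l+r$, with $W(-A)\subset\Sigma_\varphi$ and $y^0=0$, for which $\sigma_l>\sigma_{l+1}$, the values $\sigma_{l+j}$ are arbitrarily close to $\varsigma_j$, and*
$$|e(1)|\ge c\Big(\sum_j\varsigma_j^p\Big)^{1/p}.$$

For a fixed system, the correlation matrices of Proposition 3.5 converge to those of these two measures as $k\to\infty$. The lower bound therefore also holds for those finite snapshot sets when $k$ is large.

### 4.2. Example B: the failure of the energy criterion

In Example A take $l=1$ and $\lambda_j=1+j/r$. For small $\varepsilon$ all $r$ neglected singular values lie in $[1/2,3]$, and $|e(1)|\ge cr^{1/p}$.

We estimate how small $\varepsilon$ must be. The partial fraction coefficients satisfy
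$$|h_j|=2\lambda_j\prod_{i\ne j}\frac{\lambda_i+\lambda_j}{|\lambda_i-\lambda_j|}\le\frac{4(4r)^{r-1}}{(j-1)!\,(r-j)!}\le e^{Cr}.$$
Since $(Q^{-1})_{ij}=h_ih_j/(\lambda_i+\lambda_j)$, we get $\|Q^{-1}\|\le e^{Cr}$. The matrix $Q$ is positive definite, and the similarity between $S$ and $Q$ has condition number at most $2$. Consequently
$$\|S\|+\|S^{-1}\|+\int_0^\infty(1+t)\|e^{-tS}\|\,dt\le e^{Cr}.$$
The constants in the remainders of (4.2) are therefore at most $e^{Cr}$. The same holds for the remainders in the eigenvector and in the reduced equation, because $\sigma^2-\|X\|\ge7$. So $\varepsilon=e^{-Cr}$, with $C$ large enough, suffices. For this choice $\log\kappa\le Cr$, while $\tau_q\le3r^{1/q}$.

**Proposition 4.2.** *For each $0\le\varphi<\pi/2$, and for either measure in Theorem 4.1, there is a sequence of systems with $W(-A)\subset\Sigma_\varphi$, $y^0=0$ and $\kappa\to\infty$ such that, for $l=1$ and all $p\le q\le\infty$,*
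$$|e(1)|\ge c(\log\kappa)^{1/p-1/q}\,\tau_q>0 .$$
*In particular, the order of the factor in (3.7) cannot be improved.*

In these examples $\max_{[0,1]}|y|$ and $\sigma_1$ are both comparable to $r^{1/p}$. The neglected fraction of the energy is at most $Cr^{-2\varphi/\pi}$, while the relative error stays above $c(\varphi)$. For every $\varphi>0$, a ROM can thus retain a fraction of the energy arbitrarily close to one without its relative error tending to zero.

### 4.3. Example C: the role of the assumptions

Let $A=-\operatorname{diag}(0,\lambda)$ and $y(t)=(t,\delta\psi(t))$, with forcing $b=\dot y-Ay$. Take $d\mu=e^{-t}dt$ and $l=1$. If $(v_1,v_2)$ is the retained unit vector, with $v_1>0$, the reduced equation is
$$\dot z=-\lambda v_2^2z+v_1+\delta v_2(\dot\psi+\lambda\psi).$$
In each of the three cases below, $\sigma_2\le6\delta$ and $z(1)-\delta/v_2\to0$ as $\lambda\to\infty$. The limits are taken first in $\lambda$ and then as $\delta\to0$. They should be compared with the exact value $y_1(1)=1$.

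(i) *No derivative snapshots.* Let $\psi=1-e^{-\lambda t}$, so that $b=(1,\delta\lambda)$ and Assumptions 1 and 2 hold. Use the correlation matrix $\int yy^Td\mu$ in place of (2.3). Its first row tends to $(2,\delta)$, so $z(1)\to2$.

(ii) *Both $y^0$ and $b$ nonzero.* Let $\psi=1$ and use (2.3). The first row of $K$ is $(3,\delta)$, so $z(1)\to3$.

(iii) *Time-dependent forcing.* Let $\psi=t^2$ and use (2.3). The first row of $K$ is $(3,8\delta)$, so $z(1)\to3/8$.

In all three cases $A$ is symmetric and $\sigma_2\to0$, but the error does not tend to zero. Theorem 3.3 therefore fails, for every exponent, if we drop the derivative snapshots, Assumption 2, or the constancy of $b$.

## 5. Discussion

For sectorial linear systems with exponentially weighted solution and derivative snapshots, the worst-case POD error is determined, up to constants, by the neglected singular values and by the angle of the numerical range. This identifies, for this class, the spectral information that was noted in [12] to be missing from the error bounds. It also gives the derivative snapshots a precise role. With them the singular values certify the ROM independently of the stiffness. Without them the singular values provide no such certificate, even for symmetric $2\times2$ systems.

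The energy criterion fails at every positive angle, but the loss is only $(\log\kappa)^{\varphi/\pi}$, which is consistent with its success in computations. The loss is related to the failure of Kato's square root property for general sectorial operators [15]. In Proposition 2.1 with equality, $\operatorname{tr}X$ is a square function of the columns of $B$, whereas $g$ measures them in a norm equivalent to the dual energy norm. Our extremal systems are specially constructed matrices, and we do not claim that a given discretized PDE attains the bound.

Several questions remain open. The constants in Section 3 grow as $\varphi\to\pi/2$, so conservative problems are not covered uniformly. For snapshots confined to $[0,1]$, we do not know whether the factor $k$ in Proposition 3.5 is necessary, and we do not claim that (3.8) is sharp. Finally, Example C(iii) shows that an extension to general nonlinear or time-dependent right-hand sides will need more information than the singular values of the solution and derivative snapshots.

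## References

[1] J. Baker, M. Embree, J. Sabino, *Fast singular value decay for Lyapunov solutions with nonnormal coefficients*, SIAM J. Matrix Anal. Appl. 36 (2015).

[2] B. Beckermann, A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl. 38 (2017).

[3] C. Canuto, M. Y. Hussaini, A. Quarteroni, T. A. Zang, *Spectral Methods: Fundamentals in Single Domains*, Springer (2006).

[4] D. Chapelle, A. Gariah, J. Sainte-Marie, *Galerkin approximation with proper orthogonal decomposition: new error estimates and illustrative examples*, ESAIM Math. Model. Numer. Anal. 46 (2012).

[5] M. Crouzeix, C. Palencia, *The numerical range is a $(1+\sqrt2)$-spectral set*, SIAM J. Matrix Anal. Appl. 38 (2017).

[6] B. García-Archilla, V. John, J. Novo, *POD-ROM methods: from a finite set of snapshots to continuous-in-time approximations*, arXiv:2403.06967 (2024).

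[7] B. García-Archilla, J. Novo, *Pointwise error bounds in POD methods without difference quotients*, arXiv:2407.17159 (2024).

[8] K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, Int. J. Control 39 (1984).

[9] T. Iliescu, Z. Wang, *Are the snapshot difference quotients needed in the proper orthogonal decomposition?*, SIAM J. Sci. Comput. 36 (2014).

[10] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer (1976), Chapters VI and IX.

[11] B. Koc, S. Rubino, M. Schneier, J. R. Singler, T. Iliescu, *On optimal pointwise in time error bounds and difference quotients for the proper orthogonal decomposition*, SIAM J. Numer. Anal. 59 (2021).

[12] T. Kostova, G. Oxberry, K. Chand, W. Arrighi, *Error bounds and analysis of proper orthogonal decomposition model reduction methods using snapshots from the solution and the time derivatives*, arXiv:1501.02004 (2015).

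[13] K. Kunisch, S. Volkwein, *Galerkin proper orthogonal decomposition methods for parabolic problems*, Numer. Math. 90 (2001).

[14] Y. Liu, B. D. O. Anderson, *Singular perturbation approximation of balanced systems*, Int. J. Control 50 (1989).

[15] A. McIntosh, *On the comparability of $A^{1/2}$ and $A^{\ast 1/2}$*, Proc. Amer. Math. Soc. 32 (1972).

[16] R. Ober, *Balanced realizations: canonical form, parametrization, model reduction*, Int. J. Control 46 (1987).

[17] T. Penzl, *Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case*, Systems Control Lett. 40 (2000).

[18] M. Rathinam, L. Petzold, *A new look at proper orthogonal decomposition*, SIAM J. Numer. Anal. 41 (2003).

[19] M. Redmann, I. Pontes Duff, *Full state approximation by Galerkin projection reduced order models for stochastic and bilinear systems*, arXiv:2102.07534 (2021).

[20] J. R. Singler, *New POD error expressions, error bounds, and asymptotic results for reduced order models of parabolic PDEs*, SIAM J. Numer. Anal. 52 (2014).

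[21] G. Szegő, *Über einen Satz von A. Markoff*, Math. Z. 23 (1925).
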